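# Structured Matrix Factorization without a Zero Column: Sharp Guarantees for All Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haeffele and Vidal proved that a local minimum of a structured matrix factorization problem is global if one column pair of its factors is zero. We give guarantees that need no such hypothesis. For $D\times N$ matrices whose factors are regularized by two gauge functions, we determine the exact worst-case ratio between a local and a global minimum at every width $r\ge D+N$. It is an explicit curvature constant $\Lambda\in[1,\infty]$, equal to $\sqrt{(p-1)(q-1)}$ for $l_p$ and $l_q$ norms with $2\le p,q<\infty$. The width $D+N$ cannot be lowered, and $\Lambda=1$ exactly when both gauges are Euclidean norms. For arbitrary regularizers, we show that adding an arbitrarily small multiple of one bounded penalty makes every local minimum an exact global minimum of the original problem once $r\ge DN+2$. At width $2DN+1$ this also holds for non-differentiable losses.

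## 1 Introduction

Many methods of data analysis approximate a data matrix by a product $UV^T$. They differ mainly in what they ask of the factors: few columns in principal component analysis, non-negative entries in non-negative matrix factorization, sparse coefficients in dictionary learning. Haeffele and Vidal [1] treat these models together through the **factorized problem**

$$\min_{U,V,Q}\ f(U,V,Q)\equiv \ell(UV^T,Q)+\lambda\sum_{i=1}^r\theta(U_i,V_i).\tag{1}$$

Here $U\in\mathbb R^{D\times r}$ and $V\in\mathbb R^{N\times r}$ have columns $U_i,V_i$, the convex loss $\ell$ contains the data, $Q$ collects unfactorized variables, and $\lambda>0$. We call $r$ the *width*. Problem (1) is bounded below by the **convex problem**

$$F^*\equiv\inf_{X,Q}\ \ell(X,Q)+\lambda\Omega_\theta(X),\qquad \Omega_\theta(X)\equiv\inf_{k}\ \inf_{UV^T=X}\sum_{i=1}^k\theta(U_i,V_i).\tag{2}$$

The main theorem of [1] states that, if $\ell$ is differentiable in $X$, a local minimum of (1) with $(U_i,V_i)=(0,0)$ for some $i$ solves both problems. That paper also gives non-increasing paths to a global minimum when $r>DN$. Neither result bounds the value of a local minimum without a zero column, because such a path may begin by crossing a plateau of poor local minima.

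In this paper we remove the zero-column hypothesis in two ways. For gauge regularizers we leave (1) unchanged and find the best possible guarantee for all local minima, at a width linear in the dimensions. For general regularizers, where no such guarantee can hold, we obtain exact global optimality after an arbitrarily small change of the objective. Table 1 summarizes the results.

**Table 1.** Guarantees for local minima. Ratios refer to non-negative losses.

| Result | Regularizer | Hypothesis | Conclusion |
|---|---|---|---|
| [1, Thm. 1] | any | a zero column | that local minimum is global |
| Theorem 1 | two gauges | $r\ge D+N$ | the worst-case ratio is exactly $\Lambda$ |
| Corollary 1 | two gauges | $r\ge D+N$ | all local minima are global, for all losses, iff both gauges are Euclidean |
| Theorem 2 | suitable norms | $r\le D+N-1$ | the ratio exceeds $\Lambda$ |
| Theorem 3 | any, plus a small penalty | $r\ge DN+2$ | every local minimum solves (1) and (2) |

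## 2 Mathematical Background & Prior Work

### 2.1 Global Optimality of Factorizations

Regularizers $\Omega_\theta$ built from two norms or gauges were studied by Bach, Mairal and Ponce [3] and by Bach [4]. The former already caution that (1) may have several local minima at very large width. The zero-column theorem holds for general positively homogeneous models [2], and Kim, Mishkin and Pilanci [5] sharpen the accompanying path results for ReLU networks.

Much more is known for Euclidean norms, where (1) is a factorized semidefinite program. Rank-deficient local minima are then global [3, 6, 7], and sharp rank thresholds are known for well-conditioned losses [8, 9, 10]. Mei et al. [11] bound the suboptimality of all local optima for certain factorized semidefinite programs. Levin, Kileel and Boumal [12] characterize the smooth parametrizations that preserve local minima. For a general $\theta$, however, the objective (1) is not a function of $UV^T$, nor of the Gram matrix of the stacked factors.

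Our upper bound adapts the kernel perturbation of [3, 6, 7], with a separate rescaling for each column. To our knowledge, the resulting constant, its optimality for every pair of gauges, and the sharp width are new. The proof that $\Lambda=1$ forces Euclidean norms uses an area comparison in the spirit of Nordlander [13].

The idea of forcing a unit to vanish and then perturbing it appears in Liang, Sun and Srikant [14]. They use generic regularization weights and conclude zero classification error rather than optimality of the objective. Pieper and Petrosyan [15] use concave penalties to make local minima sparse, which changes the optimization problem. Adding an exponential unit [16] removes bad local minima but can create descent paths to infinity, as discussed in [14]. Our penalty is bounded, adds no variables, and preserves the optimal value.

### 2.2 Tools from Convex Analysis

We write $|\cdot|$ for the Euclidean or Frobenius norm. By a *gauge* we mean $\sigma(x)=\inf\{t>0:x\in tK\}$, where $K$ is compact and convex, contains $0$, and has non-empty interior. The origin may lie on the boundary of $K$, so non-negativity constraints are allowed. We use three standard facts.

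- **(F1)** If $h$ is the support function of $K$, then $\frac12\sigma^2$ and $\frac12h^2$ are Fenchel conjugates. A closed proper convex function $\varphi$ is finite with $C$-Lipschitz gradient iff $\varphi^*$ is $1/C$-strongly convex, iff $\varphi(u+x)+\varphi(u-x)\le2\varphi(u)+C|x|^2$ for all $u,x$ [17].
- **(F2)** A finite convex function $\psi$ has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a positive semidefinite measure whose absolutely continuous part is this pointwise Hessian [18, Ch. 6]. Hence, if the pointwise Hessian is $\succeq J_0$ almost everywhere on a ball, then $\psi(p)-\frac12p^TJ_0p$ is convex there.
- **(F3)** A norm satisfying the parallelogram law is *Euclidean*, that is, induced by an inner product [19].

## 3 Structured Matrix Factorization Problem

### 3.1 Losses, Regularizers and the Polar

Throughout, $D,N\ge2$, and local minima are understood to have finite value. Following [1], a *rank-1 regularizer* is a function $\theta:\mathbb R^D\times\mathbb R^N\to[0,\infty]$ that vanishes at $(0,0)$, is positively homogeneous of degree 2, and tends to infinity as $|uv^T|\to\infty$. Its *polar* is

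$$\Omega_\theta^\circ(W)=\sup\{x^TWy:\theta(x,y)\le1\}.$$

The variable $Q$ ranges over a convex subset of a Euclidean space. A loss is *admissible* if it is real-valued, jointly convex, and differentiable in $X$. The next proposition collects the arguments of [1] that we need.

**Proposition 1.** *Let $\ell$ be admissible. At a point $(U,V,Q)$, put $X=UV^T$ and $W=-\nabla_X\ell(X,Q)/\lambda$.*

1. *Every local minimum satisfies*
$$Q\in\arg\min\ell(X,\cdot),\qquad\langle W,X\rangle=\sum_i\theta(U_i,V_i).\tag{3}$$
*If it has a zero column pair, then also $\Omega^\circ_\theta(W)\le1$.*
2. *If (3) holds and $\Omega_\theta^\circ(W)\le C$ with $1\le C<\infty$, then*
$$f(U,V,Q)\le\inf_{X',Q'}\ \ell(X',Q')+C\lambda\,\Omega_\theta(X').\tag{4}$$

**Proof.** For (3), vary $Q$, and then scale $(U,V)$ by $\sqrt{1+\tau}$. Replacing a zero column pair by $\sqrt\tau(x,y)$ changes $f$ by $\lambda\tau(\theta(x,y)-x^TWy)+o(\tau)$, which gives the polar bound.

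For part 2, let $\Delta=X'-X$ and $\tau>0$. The matrix $X$ is a convex combination of $X'$ and $X-\tau\Delta$. Optimality of $Q$ and joint convexity therefore give
$$(1+\tau)\ell(X,Q)\le\tau\ell(X',Q')+\ell(X-\tau\Delta,Q).$$
Letting $\tau\downarrow0$ and using (3), we obtain
$$\ell(X',Q')\ge\ell(X,Q)-\lambda\langle W,\Delta\rangle=f(U,V,Q)-\lambda\langle W,X'\rangle.$$
Finally, $\langle W,X'\rangle\le C\Omega_\theta(X')$. ∎

### 3.2 The Curvature Constant and Its Properties

A *gauge regularizer* is
$$\theta(u,v)=\tfrac12\big(\sigma_u(u)^2+\sigma_v(v)^2\big),$$
where $\sigma_u,\sigma_v$ are gauges with bodies $K_u,K_v$. Its polar is the maximum of $x^TWy$ over $K_u\times K_v$.

The *smoothness constant* of a gauge $\sigma$ (see [20] for norms) is the least $S\in[1,\infty]$ such that
$$\sigma(u+x)^2+\sigma(u-x)^2\le2\sigma(u)^2+2S^2\sigma(x)^2\quad\text{for all }u,x.\tag{5}$$
Suppose $S<\infty$. Taking $u=0$ shows that the domain of $\sigma$ is symmetric, so $\sigma$ is finite. By (F1), $\frac12\sigma^2$ then has Lipschitz gradient. For $\sigma(u)=1$ define
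$$c(u,x)=\langle\nabla\sigma(u),x\rangle,\qquad s(u,x)=\Big(\limsup_{t\to0}\frac{\sigma(u+tx)+\sigma(u-tx)-2}{t^2}\Big)^{1/2}.$$
For Euclidean unit vectors, these are the cosine and sine of the angle between $u$ and $x$. Subscripts $u,v$ will indicate which gauge is meant.

**Definition 1.** If $S_u,S_v<\infty$, the *curvature constant* is
$$\Lambda=\sup\big\{c_u(u,x)c_v(v,y)+s_u(u,x)s_v(v,y):\ \sigma_u(u)=\sigma_v(v)=1,\ x\in K_u,\ y\in K_v\big\}.$$
Otherwise $\Lambda=\infty$.

**Proposition 2.** *We have $\max\{S_u,S_v\}\le\Lambda\le S_uS_v$. Moreover, $\Lambda=1$ iff both gauges are Euclidean norms.*

**Proof.** See Appendix A.1. ∎

### 3.3 Examples

**$l_p$ norms.** For $2\le p<\infty$, the $l_p$ norm has $S^2\le p-1$ [20]. The vectors $u=2^{-1/p}(e_1+e_2)$ and $x=2^{-1/p}(e_1-e_2)$ give $c=0$ and $s^2=p-1$. Hence the pair $(l_p,l_q)$ with $2\le p,q<\infty$ has $\Lambda=\sqrt{(p-1)(q-1)}$ in all dimensions.

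**Euclidean dictionaries.** If $\sigma_u$ is Euclidean, then $\Lambda=S_v$.

**Sparsity and non-negativity.** If either gauge is infinite somewhere, or is non-differentiable at a non-zero point, then $\Lambda=\infty$. This covers the non-negative, $l_1$-type and total variation regularizers of [1]. Section 4.3 gives a guarantee for these.

## 4 Theoretical Analysis

### 4.1 The Quality of All Local Minima

Let $\mathcal R_r\in[1,\infty]$ be the least constant such that $f(U,V,Q)\le\mathcal R_rF^*$ for every non-negative admissible loss, every $\lambda>0$, and every local minimum of (1) at width $r$.

**Theorem 1.** *Let $\theta$ be a gauge regularizer.*

1. *Suppose $\Lambda<\infty$ and $r\ge D+N$. For every admissible loss, every local minimum of (1) satisfies $\Omega^\circ_\theta(W)\le\Lambda$. Hence it satisfies (4) with $C=\Lambda$.*
2. *For every $r\ge1$, $\mathcal R_r\ge\Lambda$.*

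*In particular, $\mathcal R_r=\Lambda$ for all $r\ge D+N$.*

**Proof of part 1.** By Proposition 1, we may assume that no column pair is zero. The rescaling $(\alpha U_i,V_i/\alpha)$ preserves $X$, so local minimality gives $\sigma_u(U_i)=\sigma_v(V_i)=:\nu_i>0$.

Near such a point, rescaling each pair so that its two gauges agree is a continuous operation that fixes the point. The point therefore remains a local minimum when $\theta(u,v)$ is replaced by $\sigma_u(u)\sigma_v(v)$. We work with this product form.

Fix non-zero $x\in K_u$, $y\in K_v$ and $\epsilon>0$. Let $c_i,s_i$ be the values of $c_u,s_u$ at $(U_i/\nu_i,x)$. Let $c_i',s_i'$ be the values of $c_v,s_v$ at $(V_i/\nu_i,y)$. Choose $\alpha_i>0$ with
$$\tfrac12(\alpha_i^2s_i^2+\alpha_i^{-2}s_i'^2)\le s_is_i'+\epsilon.$$

The $r$ matrices $\alpha_ixV_i^T+\alpha_i^{-1}U_iy^T$ lie in the space $\{xb^T+ay^T:a\in\mathbb R^D,\ b\in\mathbb R^N\}$, which has dimension $D+N-1$. They therefore satisfy a linear relation with coefficient vector $z$, $|z|=1$. Put $A_i=z_i\alpha_ix$ and $B_i=z_i\alpha_i^{-1}y$. Then
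$$(U\pm\tau A)(V\pm\tau B)^T=X+\tau^2xy^T.$$
For either sign, the loss changes by $-\lambda\tau^2x^TWy+o(\tau^2)$.

Write $\sigma_u(U_i+\tau A_i)=\nu_i+\tau z_i\alpha_ic_i+E_i(\tau)$. Then $E_i(\tau)=O(\tau^2)$ and
$$E_i(\tau)+E_i(-\tau)\le\tau^2z_i^2\alpha_i^2s_i^2/\nu_i+o(\tau^2).$$
The analogous expansion holds for $V_i$. Multiplying the two expansions and averaging over the sign gives
$$\begin{aligned}\tfrac12\sum_\pm\sigma_u(U_i\pm\tau A_i)\,\sigma_v(V_i\pm\tau B_i)&\le\nu_i^2+\tau^2z_i^2\Big[c_ic_i'+\tfrac12(\alpha_i^2s_i^2+\alpha_i^{-2}s_i'^2)\Big]+o(\tau^2)\\&\le\nu_i^2+\tau^2z_i^2(\Lambda+\epsilon)+o(\tau^2).\end{aligned}$$
Summing over $i$ and using local minimality yields $x^TWy\le\Lambda+\epsilon$. Thus $\Omega_\theta^\circ(W)\le\Lambda$, and Proposition 1 gives (4). If $\ell\ge0$, the right side of (4) is at most $\Lambda F^*$. ∎

All our lower bounds come from the following configuration.

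**Definition 2.** A triple $(U,V,W)$ is a *trap* if $\sum_i\theta(U_i,V_i)=\langle W,UV^T\rangle>0$ and, for some $\kappa\ge0$,
$$\sum_i\theta(U_i',V_i')-\langle W,U'V'^T\rangle+\kappa|U'V'^T-UV^T|^2\ge0\tag{6}$$
for all $(U',V')$ near $(U,V)$.

**Proposition 3.** *Let $(U,V,W)$ be a trap of width $r$ for a gauge regularizer. Then $\mathcal R_r\ge\Omega_\theta^\circ(W)$. If $2\kappa\lambda\le1$, then $(U,V)$ is also a local minimum for the loss $\frac12|Y-X|^2$ with $Y=UV^T+\lambda W$.*

**Proof.** The second claim follows from (6) by expanding the square.

For the first, put $X_0=UV^T$ and $\nu=\langle W,X_0\rangle$. For $\delta>0$ let
$$\chi(Z)=\min_{Z'}\{\kappa|Z'|^2+\delta|Z-Z'|\}.$$
This Huber function is convex and differentiable, equals $\kappa|Z|^2$ near $0$, and is at most $\delta|Z|$. Take
$$\ell(X)=\tfrac12\big(\lambda-\langle W,X-X_0\rangle\big)^2+\lambda\chi(X-X_0).$$
By (6), $(U,V)$ is a local minimum, with value $\lambda^2/2+\lambda\nu$.

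Let $(x,y)\in K_u\times K_v$ attain the polar, and put $X_1=\nu xy^T/\Omega^\circ_\theta(W)$. Evaluating (2) at $X_1$ gives
$$F^*\le\lambda^2/2+\lambda\delta|X_1-X_0|+\lambda\nu/\Omega^\circ_\theta(W).$$
Now let $\lambda,\delta\to0$. ∎

The competitor $X_1$ needs only one column. These lower bounds therefore also hold against the global minimum of (1) at the same width.

**Proposition 4.** *For every gauge regularizer and every $C<\Lambda$, there is a trap $(u,v,W)$ of width one with $\kappa=0$ and $\Omega^\circ_\theta(W)>C$.*

**Proof.** See Appendix A.2. ∎

**Proof of Theorem 1, part 2.** Take $r$ copies of $(u,v)/\sqrt r$, with $(u,v,W)$ from Proposition 4. Since $\kappa=0$, inequality (6) holds column by column, so this is a trap of width $r$. Apply Proposition 3. ∎

**Corollary 1.** *For a gauge regularizer and $r\ge D+N$, the following are equivalent.*

1. *All local minima of (1) are global, for every admissible loss.*
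2. *All local minima of (1) are global, for every loss $\frac12|Y-X|^2$.*
3. *Both gauges are Euclidean norms.*

**Proof.** Theorem 1 and Proposition 2 give $3\Rightarrow1$, and $1\Rightarrow2$ is immediate.

If 3 fails, then $\Lambda>1$. By Propositions 3 and 4, $r$ copies of $(u,v)/\sqrt r$ form a local minimum for a squared loss, with $\Omega_\theta^\circ(W)>1$. The point with one column pair $(u,v)$ and all others zero has the same value and the same $W$. By Proposition 1 it is not a local minimum, so this value is not optimal. ∎

### 4.2 Sharpness of the Width

The dimension count in Theorem 1 cannot be improved. Slightly below it, no finite guarantee survives, even for nearly Euclidean norms.

**Theorem 2.**

1. *If $(D-2)(N-2)\ge2$ and $r\le D+N-1$, there are norms with $\Lambda\le S_uS_v<\mathcal R_r$.*
2. *If $D,N\ge3$, $r\le D+N-4$ and $\epsilon>0$, there are norms with $\Lambda\le1+\epsilon$ and $\mathcal R_r=\infty$.*

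**Proof.** See Appendix A.3. ∎

### 4.3 Making Every Local Minimum Global

We return to an arbitrary rank-1 regularizer. Suppose the loss depends on $X$ only through $\mathcal A(X)$, where $\mathcal A:\mathbb R^{D\times N}\to\mathbb R^m$ is linear and $m\ge1$. One can always take $m=DN$.

For $r\ge m+2$, put $t_i=|U_i|^2+|V_i|^2$. Let $T(t)$ be the sum of the $r-m-1$ smallest entries of $t$, and define
$$P(U,V)=\tfrac1r\,T(t)^2e^{-|t|^2}.$$
The function $P$ is continuous, takes values in $[0,1]$, and depends on the problem only through its dimensions. It vanishes exactly when at most $m+1$ column pairs are non-zero.

**Theorem 3.** *Let $\theta$ be any rank-1 regularizer and let $\epsilon>0$. Assume either that*

1. *$\ell$ is admissible and $r\ge m+2$, or that*
2. *$\ell$ is any jointly convex function with values in $\mathbb R\cup\{\infty\}$ and $r\ge2m+1$.*

*Then every local minimum of $f+\epsilon P$ has $P=0$ and $f=F^*$. It is thus a global minimum of (1), the pair $(UV^T,Q)$ solves (2), and the factorization attains $\Omega_\theta(UV^T)$.*

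*Moreover, $\inf(f+\epsilon P)=F^*$. This infimum is attained whenever $f$ attains $F^*$ at some width.*

**Proof.** Write $\theta_i=\theta(U_i,V_i)$.

*Reduction to $m$ columns.* Suppose a point of finite value has more than $m$ non-zero column pairs. Then some $\beta\ne0$ supported on them satisfies $\sum_i\beta_i\mathcal A(U_iV_i^T)=0$. Since $\theta_i\ge0$, we can choose its sign so that $\sum_i\beta_i\theta_i\le0$ and some $\beta_i<0$. Scale pair $i$ by $\sqrt{1+\tau\beta_i}$ and increase $\tau$ until a pair vanishes. This does not increase $f$. Repeating this Carathéodory step, also used in [1], leaves at most $m$ non-zero pairs. Since $P=0$ at such points, the last two assertions follow.

*Local minima have $P=0$.* Suppose a local minimum of $f+\epsilon P$ has at least $m+2$ non-zero pairs. Then some $\beta\neq0$ supported on them satisfies
$$\sum_i\beta_i\mathcal A(U_iV_i^T)=0,\qquad\sum_i\beta_i\theta_i=0.$$
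Scale pair $i$ by $\sqrt{1+\tau\beta_i}$ for small $|\tau|$. Then $f$ is constant, while $t$ moves along the non-constant line $t_i(\tau)=t_i+\tau\beta_it_i$.

The function $T$ is a minimum of linear functions, so it is concave, and it is positive near $t$. Hence
$$\log P=2\log T(t(\tau))-|t(\tau)|^2-\log r$$
is strictly concave in $\tau$. It cannot have a local minimum at $\tau=0$, a contradiction. So at most $m+1$ pairs are non-zero.

*The penalty has no first-order effect.* From such a point, rescale the non-zero pairs, and replace some zero pairs by $\sqrt\tau$ times fixed pairs. Then $T=O(\tau)$, so $P=O(\tau^2)$.

In case 1, there is a zero pair. The three variations in the proof of Proposition 1 still give (3) and $\Omega^\circ_\theta(W)\le1$. Inequality (4) then gives $f=F^*$.

In case 2, there are at least $m$ zero pairs. Suppose $f>F^*$. By the reduction above, some $(U',V',Q')$ of width $m$ has value $f'<f$. Scale the current pairs by $\sqrt{1-\tau}$, insert $\sqrt\tau(U',V')$ in place of $m$ zero pairs, and replace $Q$ by $(1-\tau)Q+\tau Q'$. By convexity and homogeneity, the penalized objective is at most
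$$f-\tau(f-f')+O(\tau^2).$$
This contradicts local minimality.

Finally, $F^*\le\ell(UV^T,Q)+\lambda\Omega_\theta(UV^T)\le f=F^*$ gives the remaining claims. ∎

No continuous penalty achieves the same conclusion at $r=m=DN$. To see this, let $\theta$ equal $1$ at the pairs $(e_i,e_j)$ and $(\mathbf 1,\mathbf 1)$, and let it be infinite off the rays through them. Take $\lambda=1$ and $\ell(X)=\kappa|X-\mathbf 1\mathbf 1^T|^2$. Near the factorization $\sum_{ij}e_ie_j^T$, the points of finite value are parametrized by the entries of $X$. For large $\kappa$, the penalized objective therefore has a local minimum close to this factorization. There $f\ge DN-o(1)$, whereas $F^*\le1$.

## 5 Conclusions

For gauge regularizers, the worst local minimum at width $r\ge D+N$ is governed exactly by the curvature constant $\Lambda$, and this width is sharp. For every rank-1 regularizer, an arbitrarily small penalty removes the need to assume a zero column. We have not determined whether a penalty can do so at width $DN+1$. These results concern the landscape and do not give a polynomial-time method for finding local minima.

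## Appendix A: Supplementary Proofs

### A.1 Proof of Proposition 2

We may assume $S_u,S_v<\infty$. For a gauge with $S<\infty$, put $\varphi=\frac12\sigma^2$. Expanding the square gives, for $\sigma(u)=1$,
$$\limsup_{t\to0}\frac{\varphi(u+tx)+\varphi(u-tx)-2\varphi(u)}{t^2}=c(u,x)^2+s(u,x)^2.\tag{7}$$
It follows that
$$S^2=\sup\{c(u,x)^2+s(u,x)^2:\sigma(u)=1,\ x\in K\}.\tag{8}$$
Indeed, "$\ge$" follows from (5) and (7). Conversely, $t\mapsto\varphi(u+tx)$ has a Lipschitz derivative. By (7) and homogeneity, its second derivative is almost everywhere at most $\sigma(x)^2$ times the supremum. Integrating twice gives "$\le$".

The Cauchy–Schwarz inequality and (8) give $\Lambda\le S_uS_v$. For the lower bound we prove the following.

**Claim.** *If $a^2+b^2=1$ and $b\ge0$, then*
$$\mu:=\sup\{a\,c(v,y)+b\,s(v,y):\sigma(v)=1,\ y\in K\}\ge1.$$

Restrict $\sigma$ to a two-dimensional subspace. Let $e=(\cos\vartheta,\sin\vartheta)$, $e^\perp=(-\sin\vartheta,\cos\vartheta)$ and $k(\vartheta)=\sigma(e)$. Then $k$ is the support function of the polar body
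$$C=\{p:\langle p,y\rangle\le\sigma(y)\text{ for all }y\}.$$
This body is strictly convex because $\sigma$ is differentiable away from $0$.

The boundary of $C$ is traced by the Lipschitz curve $\gamma=\nabla\sigma(e)=ke+k'e^\perp$. Almost everywhere, $\gamma'=\varrho e^\perp$ with $\varrho=k+k''\ge0$. Also
$$\operatorname{area}C=\tfrac12\int_0^{2\pi}k\varrho\,d\vartheta.$$

For almost every $\vartheta$, the point $v=e/k$ has $c(v,y)=\langle\gamma,y\rangle$ and $s(v,y)=\sqrt{k\varrho}\,|\langle e^\perp,y\rangle|$. By the definition of $\mu$,
$$a\gamma+te^\perp\in\mu C\qquad\text{for }0\le t\le b\sqrt{k\varrho}.$$
Taking $t=0$ and using continuity and convexity gives $aC\subset\mu C$.

The rays $\{a\gamma+te^\perp:t>0\}$ are the supporting rays of $aC$ with one fixed orientation. They are pairwise disjoint and miss $aC$, also when $a=0$. The map $(\vartheta,t)\mapsto a\gamma+te^\perp$ has Jacobian of absolute value $t$. The area formula therefore gives
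$$\mu^2\operatorname{area}C\ \ge\ a^2\operatorname{area}C+\tfrac12b^2\int_0^{2\pi}k\varrho\,d\vartheta\ =\ \operatorname{area}C.$$
Since $\mu\ge0$, the claim follows.

Now fix $u,x$ with $(c_u,s_u)\ne0$, and apply the claim to $\sigma_v$ with $(a,b)$ proportional to $(c_u,s_u)$. This gives $\Lambda\ge(c_u^2+s_u^2)^{1/2}$, so $\Lambda\ge S_u$ by (8). Symmetrically, $\Lambda\ge S_v$.

Thus $\Lambda=1$ iff $S_u=S_v=1$. Euclidean norms have $S=1$. Conversely, if $S=1$, then (5) with $u=0$ shows that $\sigma$ is even. Applying (5) to the pair $u+x,\ u-x$ gives the reverse of (5), and (F3) applies. ∎

### A.2 Proof of Proposition 4

Let $M$ be the supremum of $\Omega_\theta^\circ(W)$ over traps of width one with $\kappa=0$. We assume $M<\infty$ and prove $\Lambda\le M$. No smoothness of the gauges is assumed. For either gauge, write $\varphi=\frac12\sigma^2$ and $\psi=\varphi^*=\frac12h^2$.

**Step 1: local quadratic lower bounds.** Let $h(p)=1$, and suppose $\psi$ has a second-order expansion at $p$, with gradient $u$ and Hessian $J\succeq0$. By (F2) and homogeneity, the rays through such points have full measure in $\{h>0\}$. Homogeneity gives $\langle p,u\rangle=1$ and $Jp=u$. Fenchel's equality gives $\sigma(u)=1$.

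For $\delta>0$, put
$$J_\delta=J+\delta\big(I-pp^T/|p|^2\big).$$
This matrix is positive definite because $p^TJp=1$. Let $G=J_\delta^{-1}$, so that $Gu=p$. We call $(u,p,G)$ a *contact triple*.

The expansion gives $\psi(p')\le\frac12p'^TJ_\delta p'$ when $p'-p$ is small and orthogonal to $p$. By homogeneity, the same holds for all $p'$ near $p$. Taking $p'=Gu'$ in the Fenchel inequality yields
$$\varphi(u')\ge\tfrac12u'^TGu'\quad\text{for }u'\text{ near }u.\tag{9}$$
Also $G\succeq pp^T$, by Cauchy–Schwarz for the form $G$.

**Step 2: two triples give a trap.** Let $(u,p,G)$ and $(v,q,H)$ be contact triples for $\sigma_u$ and $\sigma_v$. For $x\in K_u$ set
$$\xi=\frac{(G-pp^T)x}{\sqrt{x^T(G-pp^T)x}},$$
with $\xi=0$ if the denominator vanishes. Then $\langle\xi,u\rangle=0$ and $pp^T+\xi\xi^T\preceq G$. Define $\zeta$ in the same way from $y\in K_v$, and put $W=pq^T+\xi\zeta^T$.

We have $u^TWv=1=\theta(u,v)$. By (9), near $(u,v)$,
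$$u'^TWv'\le\tfrac12(u'^TGu'+v'^THv')\le\theta(u',v').$$
So $(u,v,W)$ is a trap with $\kappa=0$. The inequality $x^TWy\le M$ reads
$$\langle p,x\rangle\langle q,y\rangle+\sqrt{x^TGx-\langle p,x\rangle^2}\,\sqrt{y^THy-\langle q,y\rangle^2}\le M.\tag{10}$$

**Step 3: the gauges are smooth.** Choose linearly independent $y_+,y_-\in K_v$. Fix a triple $(v,q,H)$ with $\langle q,y_+\rangle>0>\langle q,y_-\rangle$. The segment between $y_+$ and $y_-$ contains a point $y_0\neq0$ with $\langle q,y_0\rangle=0$.

We have $\langle p,x\rangle\le1$, and (10) with $y_-$ bounds $\langle p,x\rangle$ from below. Then (10) with $y_0$ bounds $x^TGx$. These bounds are uniform over $x\in K_u$ and over all triples $(u,p,G)$. Since $K_u$ contains a basis, there is a constant $C_0$ with $pp^T\preceq G\preceq C_0I$ for all triples.

By density and homogeneity, $h_u(p)\ge|p|/\sqrt{C_0}$ wherever $h_u(p)>0$. The unit sphere is connected, and $h_u$ is continuous and not identically zero. Hence $h_u>0$ away from $0$.

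Letting $\delta\to0$ in $J_\delta\succeq I/C_0$ now shows that the Hessian of $\psi_u$ is $\succeq I/C_0$ almost everywhere. By (F2) and (F1), $\varphi_u$ is finite with Lipschitz gradient. As $K_u$ is bounded, $S_u<\infty$. Symmetrically, $S_v<\infty$.

**Step 4: passage to arbitrary points.** Fix $u_0$ with $\sigma(u_0)=1$ and $x\in K$. Put
$$p_0=\nabla\varphi(u_0),\qquad g=c(u_0,x)^2+s(u_0,x)^2,$$
and note that $h(p_0)=1$. We show that there are triples with $p_n\to p_0$ and $\liminf x^TG_nx\ge g$.

This is clear if $g=0$. If it fails for $g>0$, then there is $0<g'<g$ such that all triples with $p$ near $p_0$ have $x^TGx\le g'$. For these triples and every vector $d$,
$$\langle x,d\rangle^2\le(x^TGx)(d^TJ_\delta d)\le g'\,d^TJ_\delta d.$$
Let $\delta\to0$. The Hessian of $\psi$ is constant along rays, so it is $\succeq xx^T/g'$ almost everywhere near $p_0$. Since $u_0\in\partial\psi(p_0)$, (F2) gives
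$$\psi(p)\ge\psi(p_0)+\langle u_0,p-p_0\rangle+\langle x,p-p_0\rangle^2/(2g')$$
for $p$ near $p_0$.

For small $t$, apply this at $p=\nabla\varphi(u_0+tx)$ and write $w=\langle x,p-p_0\rangle$. Fenchel's equality gives
$$\varphi(u_0+tx)\le\varphi(u_0)+t\langle p_0,x\rangle+tw-\frac{w^2}{2g'}\le\varphi(u_0)+t\langle p_0,x\rangle+\tfrac12g't^2.$$
By (7), this implies $g\le g'$, a contradiction.

Take such sequences for both gauges and pass to the limit in (10). We obtain $c_uc_v+s_us_v\le M$ at all arguments allowed in Definition 1. Hence $\Lambda\le M$. ∎

### A.3 Proof of Theorem 2

**A family of norms.** We choose $U,V,W$ first and then build norms for which they form a trap. Fix $\rho>0$, and put $p_i=WV_i$ and $q_i=W^TU_i$. Define
$$a_i=\frac{U_i-\rho p_i}{\sqrt{\langle U_i-\rho p_i,p_i\rangle}},\qquad b_i=\frac{V_i-\rho q_i}{\sqrt{\langle V_i-\rho q_i,q_i\rangle}}.$$
Let $a_0,b_0$ be two further vectors. Assume that the quantities under the square roots are positive, and that
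$$|\langle a_j,p_i\rangle|<\langle a_i,p_i\rangle,\quad|\langle b_j,q_i\rangle|<\langle b_i,q_i\rangle\qquad(1\le i\le r,\ 0\le j\le r,\ j\ne i).\tag{11}$$

Let $\sigma_u$ be the norm whose dual is
$$h_u(p)=\Big(\rho|p|^2+\max_{0\le j\le r}\langle a_j,p\rangle^2\Big)^{1/2},$$
and define $\sigma_v$ likewise from the $b_j$. The function $\frac12h_u^2$ is $\rho$-strongly convex, and $|x|^2\le(\rho+\max_j|a_j|^2)\sigma_u(x)^2$. Together with (F1) and $h_u(p)\ge|\langle a_0,p\rangle|$, this gives
$$S_u^2\le1+\max_j|a_j|^2/\rho,\qquad\sigma_u(a_0)\le1.\tag{12}$$
The same bounds hold for $\sigma_v$.

Put $G_i=(\rho I+a_ia_i^T)^{-1}$ and $H_i=(\rho I+b_ib_i^T)^{-1}$. By construction, $G_iU_i=p_i$ and $H_iV_i=q_i$. By (11), $h_u(p)^2=p^TG_i^{-1}p$ near $p_i$. Conjugating gives $\sigma_u(u)^2=u^TG_iu$ near $U_i$, and similarly for $\sigma_v$. In particular, $\theta(U_i,V_i)=U_i^TWV_i>0$.

Consider the quadratic form and linear map
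$$\mathcal H(A,B)=\sum_i\big(A_i^TG_iA_i+B_i^TH_iB_i-2A_i^TWB_i\big),\qquad L(A,B)=AV^T+UB^T.$$
The pair $(U_i,V_i)$ lies in the kernel of the $i$th summand of $\mathcal H$. Near $(A,B)=0$, the left side of (6) at $(U+A,V+B)$ therefore equals
$$\tfrac12\mathcal H(A,B)+\kappa|L(A,B)|^2+O(|(A,B)|^3).$$
If $\mathcal H$ is positive definite on $\ker L$, then by compactness the quadratic part is positive definite for large $\kappa$. In that case $(U,V,W)$ is a trap.

The directions $(U_ie_i^T,-V_ie_i^T)$ lie in $\ker L$. They are mutually $\mathcal H$-orthogonal, and $\mathcal H$ takes the value $4U_i^TWV_i>0$ on the $i$th one. Its $\mathcal H$-pairing with $(A,B)$ is $2\langle p_i,A_i\rangle-2\langle q_i,B_i\rangle$. It therefore suffices to check positive definiteness on
$$\mathcal T=\{(A,B)\in\ker L:\ \langle p_i,A_i\rangle=\langle q_i,B_i\rangle\text{ for all }i\}.$$

In both parts below, $\omega\in\mathbb R^{2\times r}$ has pairwise non-parallel unit columns $\omega_i$. We write $\xi^T,\zeta^T$ for the last rows of $A,B$, and $A',B'$ for their remaining rows.

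**Part 1.** Let $W_0\in\mathbb R^{(D-1)\times(N-1)}$ have $4I_2$ in its upper left corner and zeros elsewhere. We choose $u_i\in\mathbb R^{D-1}$, $v_i\in\mathbb R^{N-1}$ and $\beta_i\in\mathbb R$ such that:

- $|u_i|,|v_i|,|\beta_i|<1$ and $u_i^TW_0v_i=1$, while $|u_j^TW_0v_i|<1$ for $j\ne i$;
- the vectors $(u_i,v_i,\beta_i)\in\mathbb R^{D+N-1}$ are linearly independent;
- the matrices $u_iv_i^T$ are linearly independent.

The first condition holds when $u_i$ and $v_i$ are $\omega_i/2$ padded with zeros and $\beta_i=0$. The other two hold generically, because $r\le D+N-1\le(D-1)(N-1)$. To obtain all three, take a small generic perturbation and multiply each triple by $(u_i^TW_0v_i)^{-1/2}$.

Now set
$$U_i=(u_i,\rho\beta_i),\quad V_i=(v_i,0),\quad W=\operatorname{diag}(W_0,\,2+1/\rho),\quad a_0=e_D,\quad b_0=e_N.$$
Then $p_i=(W_0v_i,0)$ and $q_i=(W_0^Tu_i,(1+2\rho)\beta_i)$. As $\rho\to0$, we have $a_i\to(u_i,0)$ and $b_i\to(v_i,0)$. So for small $\rho$ the norms are well defined, (11) holds, and (12) gives
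$$S_uS_v\le1+1/\rho<2+1/\rho\le\Omega^\circ_\theta(W).$$

It remains to show that $\mathcal H$ is positive definite on $\mathcal T$ for small $\rho$. The equations of $\mathcal T$ are
$$\sum_i(A_i'v_i^T+u_iB_i'^T)=0,\qquad\sum_i\zeta_iu_i=0,\qquad\sum_i(\xi_iv_i+\rho\beta_iB_i')=0,\qquad\sum_i\beta_i\zeta_i=0,$$
together with
$$\langle W_0v_i,A_i'\rangle=\langle W_0^Tu_i,B_i'\rangle+(1+2\rho)\beta_i\zeta_i\quad\text{for all }i.$$
Since $\rho G_i=I-a_ia_i^T/(\rho+|a_i|^2)$, and likewise for $H_i$, the form $\rho\mathcal H$ converges to
$$\sum_i\big[\operatorname{dist}(A_i',\mathbb Ru_i)^2+\operatorname{dist}(B_i',\mathbb Rv_i)^2\big]+|\xi-\zeta|^2.$$

Suppose positive definiteness fails along a sequence $\rho\to0$. By compactness, this limit form vanishes at some unit vector $(A,B)$ satisfying the displayed equations with $\rho=0$.

Then $\xi=\zeta$, and independence of the vectors $(u_i,v_i,\beta_i)$ gives $\xi=\zeta=0$. Next, $A_i'=\alpha_iu_i$ and $B_i'=\alpha_i'v_i$, and the last family of equations gives $\alpha_i=\alpha_i'$. The first equation becomes $\sum_i\alpha_iu_iv_i^T=0$, so $\alpha=0$. This contradicts $|(A,B)|=1$.

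Hence $(U,V,W)$ is a trap for small $\rho$, and Proposition 3 proves part 1.

**Part 2.** Since $r\le D+N-4$, the orthogonal complement in $\mathbb R^r$ of the row space of $\omega$ splits orthogonally as $E_1\oplus E_2$, with $\dim E_1\le D-3$ and $\dim E_2\le N-3$. Choose $Z_1\in\mathbb R^{(D-3)\times r}$ and $Z_2\in\mathbb R^{(N-3)\times r}$ with row spaces $E_1,E_2$ and columns of length at most one.

For $0<\delta<1$ and $w>0$, set $\rho=1-\delta$, $a_0=0$, $b_0=0$, and
$$U=\begin{bmatrix}\omega\\\delta Z_1\\0\end{bmatrix},\qquad V=\begin{bmatrix}\omega\\\delta Z_2\\0\end{bmatrix},\qquad W=\operatorname{diag}(I_2,0,w).$$
Then $p_i$ and $q_i$ both have the form $(\omega_i,0,0)$, and
$$a_i=\sqrt\delta\,(\omega_i,(Z_1)_i,0),\qquad b_i=\sqrt\delta\,(\omega_i,(Z_2)_i,0).$$
Thus (11) holds, and the norms do not depend on $w$. By (12), $\Lambda\le1+2\delta/(1-\delta)$, which is at most $1+\epsilon$ for small $\delta$.

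Let $(A,B)\in\mathcal T$. The last row and column of $L(A,B)=0$ give $\xi\in\ker V=E_1$ and $\zeta\in\ker U=E_2$. The term $-2w\langle\xi,\zeta\rangle$ of $\mathcal H$ therefore vanishes, so we may evaluate $\mathcal H$ with $w=0$.

Put $\alpha_i=\langle p_i,A_i\rangle=\langle q_i,B_i\rangle$, and write
$$A_i=\alpha_iU_i+\bar A_i,\qquad B_i=\alpha_iV_i+\bar B_i.$$
Then $\bar A_i\perp p_i$, $\bar B_i\perp q_i$, and $\mathcal H(A,B)=\mathcal H(\bar A,\bar B)$.

Let $n_i$ be a unit vector of $\mathbb R^2$ orthogonal to $\omega_i$, padded with zeros. It is an eigenvector of both $G_i$ and $H_i$, with eigenvalue $1/\rho$. Consequently
$$2\bar A_i^TW\bar B_i=2\langle n_i,\bar A_i\rangle\langle n_i,\bar B_i\rangle\le\rho\big(\bar A_i^TG_i\bar A_i+\bar B_i^TH_i\bar B_i\big).$$
As $\rho<1$, we get $\mathcal H(A,B)\ge0$, with equality only if $\bar A=0$ and $\bar B=0$.

In the case of equality, $U\operatorname{diag}(\alpha)V^T=0$. The first two columns and the first two rows of this identity show that both columns of $\operatorname{diag}(\alpha)\omega^T$ lie in $\ker U\cap\ker V=\{0\}$. Hence $\alpha=0$.

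Thus $(U,V,W)$ is a trap for every $w$, with the same norms. Since $\Omega^\circ_\theta(W)\to\infty$ as $w\to\infty$, Proposition 3 gives $\mathcal R_r=\infty$. ∎
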